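# Efficient Exploration With One Counter Per State

Claude

*Autonomous unpublished manuscript*

## Abstract

Known methods with polynomial guarantees for exploring a stochastic environment store a model or a Q-table. With $n$ states and $d$ actions, this means at least $nd$ numbers. This paper shows that no such table is needed.

The main tool is a rule that keeps one counter per state, changes it by a temporal-difference step, and reads the action from one of its digits. The rule is deterministic, uses no model, and takes constant time per step. If an optimal controller reaches the goal in at most $l$ expected steps from every state, the rule finds the goal in $\tilde O(ndl^2)$ steps.

With two numbers per state, the same principle learns to act near-optimally: its excess cost over $K$ trials is $\tilde O(l^{3/2}\sqrt{ndK}+ndl^2)$. Given a simulator, a different technique attains the minimax sample complexity of discounted control, at small errors, with $\tilde O(n)$ numbers. Finally, any constant-factor saving below $n\log_2d$ bits makes exploration exponential.

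**Keywords:** reinforcement learning, directed exploration, stochastic environments, temporal differences, memory.

## 1 Introduction

Thrun (1992) proved that a local rule based on counters explores every ergodic deterministic environment in polynomial time. His rule needs $O(n)$ storage if it is given an action model. Otherwise it builds one, and needs $O(dn)$ storage and $O(dln^2)$ steps.

His report raises two questions. Can equally cheap rules explore *non-malicious stochastic* environments, where an optimal controller reaches the goal quickly? And once exploration is directed, is a learner with one utility per state still inferior to Q-learning, which keeps one per state-action pair?

Polynomial exploration of stochastic environments has since been achieved in many ways. To our knowledge, all of them keep statistics for each state-action pair. This seems unavoidable: without a model, the utilities of states do not say which action is best, and one noisy outcome cannot rule an action out.

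We show that it can be avoided. The $O(n)$ storage that Thrun needed for a *known deterministic* environment suffices for an *unknown stochastic* one. Section 2 states the results and Section 3 relates them to earlier work. Sections 4 and 5 define the tasks and the rules, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 The role of memory in exploration

Consider a chain of $n$ states. In each state one unknown action leads forward and the other $d-1$ lead back to the start. A random walk needs about $d^n$ steps to reach the end.

Now let the agent estimate its distance to the goal by ordinary temporal-difference learning, and let this estimate also *name the action*:

$$V(s)\leftarrow V(s)+\alpha\,\bigl(1+V(s')-V(s)\bigr),\qquad \text{action at }s=\lfloor d\,V(s)\rfloor \bmod d. \tag{1}$$

The real line is divided into slots, labelled cyclically by the actions. If the current action does worse than $V(s)$ predicts, $V(s)$ rises into the next slot and another action is tried. If it does better, $V(s)$ is pushed down. A sufficiently high slot of the best action is therefore a *barrier*, which $V(s)$ is unlikely to cross when $\alpha$ is small. But the sum of all estimates grows in proportion to the time spent without finding the goal. So this time cannot be long.

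Nothing in this argument is special to the chain. An integer version of (1) gives the following result, where $l$ bounds the optimal expected time to the goal from every state.

**Theorem 1 (Complexity of the first trial with one counter per state).** *Let $L=\lceil2\ln(100\,ndl^2/\delta)\rceil$. In every stochastic environment of depth at most $l$, the rule of Section 5.1 finds the goal within $32\,ndl^2L$ steps with probability at least $1-\delta$. It takes $O(1)$ operations per step and stores one integer per state, which on this event stays below $16\,dl^2L$.*

For $l\le n$, this is at most Thrun's deterministic bound $O(dln^2)$, up to the logarithm.

An agent should also come to act well, and pay little while it learns. One additional number per state suffices for this.

**Theorem 2 (Costs of reinforcement learning with two numbers per state).** *Let step costs lie in $[1,2]$, and let the optimal expected cost from every state be at most $l$. With probability at least $1-\delta$, the total cost of the rule of Section 5.2 over $K$ trials exceeds the sum of the optimal expected costs by at most*

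$$O\bigl(l^{3/2}\sqrt{ndK}\,L+ndl^2L^3\bigr),\qquad L=O(\ln(2ndlK/\delta)).$$

*The rule is deterministic, takes $O(1)$ operations per step, and stores two numbers per state.*

Up to logarithms, the dependence on $n$, $d$ and $K$ in the leading term is optimal even with unlimited memory. The dependence on $l$ is larger than optimal by $\sqrt l$. One might expect some such loss to be inevitable, because an agent that forgets its actions must re-examine them whenever the utilities change. When the agent may sample any state-action pair, there is no such loss.

**Theorem 3 (Complexity of learning from a simulator without a Q-table).** *Consider a discounted task with costs in $[0,1]$ and horizon $l=1/(1-\gamma)$, and let $0<\varepsilon\le1$. With probability at least $1-\delta$, the method of Section 5.3 returns a policy that is $\varepsilon$-optimal at every state. It st    ores $\tilde O(n)$ numbers and draws*

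$$\tilde O\bigl(ndl^3/\varepsilon^2+ndl^4+nl^5\bigr)$$

*samples.*

The first term is the minimax rate for unlimited memory, and it dominates when $\varepsilon\le1/l$. Throughout, $\tilde O$ hides polylogarithmic factors.

An elementary counting argument shows that memory cannot be reduced much further.

**Theorem 4 (Complexity of exploration with less memory).** *For every agent with $M$ bits of memory, there is a deterministic environment with $n$ states, $d$ actions and depth $n$ in which it finds the goal within $T$ steps with probability at most $T\,2^Md^{-n}$.*

Thus about $\log_2d$ bits per state are necessary, while Theorem 1 uses $\log_2d+2\log_2l+\log_2L+O(1)$.

## 3 The exploration scene today

**Model-based exploration.** Kearns and Singh (2002) gave polynomial bounds for general stochastic environments. For goal tasks, excess cost $\Omega(l\sqrt{ndK})$ is unavoidable (Rosenberg *et al.*, 2020), and $\tilde O(l\sqrt{ndK}+ln^2d)$ is attainable with a stored model (Tarbouriech *et al.*, 2021). Real-time dynamic programming (Barto *et al.*, 1995) keeps only state utilities, but is given the model.

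**Model-free exploration.** Strehl *et al.* (2006), Jin *et al.* (2018) and Zhang *et al.* (2020) reduce storage to the size of a Q-table. V-learning (Jin *et al.*, 2021) updates state utilities, but also keeps a probability for every action. For goal tasks, Chen *et al.* (2021) obtain excess cost $\tilde O(l\sqrt{ndK}+l^5n^2d)$. Setting $K=1$ in these bounds gives the following comparison.

| Method | Environment | Numbers stored | First trial |
|---|---|---|---|
| Thrun (1992) | deterministic | $O(nd)$ | $O(ln^2d)$ |
| Tarbouriech *et al.* (2021) | stochastic | $O(n^2d)$ | $\tilde O(ln^2d)$ |
| Chen *et al.* (2021) | stochastic | $\tilde O(nd)$ | $\tilde O(l^5n^2d)$ |
| Theorem 1 | stochastic | $n$ | $\tilde O(l^2nd)$ |

An episodic task with $S$ states, $A$ actions and horizon $H$ is a goal task with $n=SH$ and $l=2H$. Theorem 2 then gives regret $\tilde O(\sqrt{H^4SAK}+H^3SA)$. Its leading term equals that of the Bernstein Q-learning of Jin *et al.* (2018), with $2SH$ numbers in place of $\Theta(SAH)$.

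**Learning from a simulator.** The minimax rate is $\tilde\Theta(ndl^3/\varepsilon^2)$ (Azar *et al.*, 2013), (Sidford *et al.*, 2018). Sidford *et al.* attain it by storing a precise estimate for every pair. Theorem 3 keeps only $\tilde O(n)$ such estimates at a time.

**Borrowed ideas.** Trying the arcs of a node in turn before raising its label is the device of the push-relabel method (Goldberg and Tarjan, 1988). Testing arms one at a time is used for bandits with constant memory (Liau *et al.*, 2018). The enlarged learning rate in Section 5.2 follows Jin *et al.* (2018), and its weighted counter is in the spirit of Thrun's error-based exploration.

Section 5.3 uses the reference utilities, monotone updates and total variance bound of Sidford *et al.* (2018) and Azar *et al.* (2013). It also uses the reweighting of violated constraints of Clarkson (1995), in the few-pass form of Assadi (2024). Its new element is the nesting of this reweighting across levels of precision.

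## 4 Reinforcement learning tasks

A *goal task* has $n$ ordinary states, a goal state, and actions $0,\dots,d-1$. An action at $s$ produces a cost $c\in[1,2]$ and a successor $s'$, drawn from an unknown distribution that depends on the state and the action. The agent sees both. A *trial* ends at the goal, and the next trial starts at an arbitrary ordinary state.

Let $V^*(s)$ be the least expected cost of reaching the goal, with $V^*(\text{goal})=0$. The *depth* is $\max_sV^*(s)$, and $l$ is an integer upper bound on it. In Theorem 1 all costs are 1. We use the Bellman equation

$$V^*(s)=\min_aE[c+V^*(s')\mid s,a],$$

and write $a^*(s)$ for a minimizing action.

A *discounted task* has no goal. Each pair $i=(s,a)$ has a cost $c_i\in[0,1]$ and a successor distribution $P_i$. A *simulator* returns $c_i$ and an independent successor for any requested pair. We put $Q_i(V)=c_i+\gamma P_iV$. The optimal utility satisfies $V^*(s)=\min_aQ_{(s,a)}(V^*)$ and $0\le V^*\le l=1/(1-\gamma)$.

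## 5 Exploration techniques

### 5.1 One counter per state

Put $b=4lL$, with $L$ as in Theorem 1. Each state has an integer counter $x(s)$, initially 0. Its *level* is $h(s)=\lfloor x(s)/(bd)\rfloor$, and the goal has level 0. At state $s$:

1. Execute the action $\lfloor x(s)/b\rfloor\bmod d$ and observe $s'$.
2. Set $x(s)\leftarrow x(s)+1+h(s')-h(s)$.

The high digits of the counter estimate a distance, the middle digit names an action, and the low digits collect evidence against that action. Counters remain nonnegative because $h(s)\le x(s)$.

### 5.2 One utility and one counter per state

To approach optimal behavior, the slots must shrink with experience. For a sufficiently large absolute constant $C$, put

$$L=C\ln(2ndlK/\delta),\qquad H=260\,lL,\qquad Z_0=64\,dlLH.$$

Each state has a utility $V(s)$, initially 0, and a weighted counter $Z(s)$, initially $Z_0$. The goal has utility 0. A state is in *stage* $j$ if $4^jZ_0\le Z(s)<4^{j+1}Z_0$. Its *period* is then $p=2^{-j}/8$, and its learning rate is $\alpha=H/Z(s)$. At state $s$:

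1. Execute the action $\lfloor dV(s)/p\rfloor\bmod d$ and observe $c$ and $s'$.
2. Compute $\xi=c+V(s')-V(s)$, the weight $\tau=1+\xi^2/l$, and the bonus $\beta=p(4+\xi^2/l)$.
3. Add $\alpha(\xi-\beta)$ to $V(s)$ and clip the result to $[0,l]$. Add $\tau$ to $Z(s)$.

### 5.3 Short lists of actions

This method is for discounted tasks with a simulator. Call $(V,\pi)$ *safe* if $V(s)\ge Q_{(s,\pi(s))}(V)$ for all $s$. Then $V\ge V^\pi\ge V^*$.

We start with $V^0\equiv l$, any policy $\pi^0$, and $\Delta=l$. A *refinement* takes a safe $(V^0,\pi^0)$ with $V^0\le V^*+\Delta$ and returns one for which $\Delta$ is halved. Refinements are repeated until $\Delta\le\varepsilon$.

Let $C_1$, and then $C$, be sufficiently large constants. Put

$$L=\lceil C\ln(2ndl/(\varepsilon\delta))\rceil,\qquad\eta=\frac{\Delta}{48l},\qquad\rho=4L,\qquad R=\rho^2,$$

and let $J$ be the least integer with $\rho^J\ge48l$. There are three primitives.

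- **Record** pair $i$ at level $j$. Draw $N_j=\lceil C_1L(l/(\rho^j\eta)^2+l^2)\rceil$ successors. Let $\hat m$ and $\hat\sigma$ be the sample mean and standard deviation of $V^0$ on them. Store $i$ and
$$q=c_i+\gamma\bigl(\hat m+\hat\sigma\sqrt{2L/N_j}+4lL/N_j\bigr).$$
The record represents the affine function $q(V)=q+\gamma P_i(V-V^0)$.
- **Evaluate** a record at $V$. Estimate $\gamma P_i(V-V^0)$ from $\lceil C_1Ll^2\rceil$ new samples, and add $q+\eta/2$.
- **Test** $V$ on $i=(s,a)$ at level $j$. Make a new record and evaluate it at $V$. The test *fails* if $V(s)$ exceeds the result by more than $4\eta$.

A refinement calls $\mathrm{Solve}(0,\emptyset)$, defined as follows for a list $\mathcal L$ of records.

**$\mathrm{Solve}(J,\mathcal L)$.** Start from $(V^0,\pi^0)$ and make $\lceil48l\rceil$ sweeps. A sweep evaluates all records of $\mathcal L$ at the current $V$. At each state, if the smallest result is below $V(s)$, it replaces $V(s)$ and its action replaces $\pi(s)$. Return the average of the vectors produced by the sweeps.

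**$\mathrm{Solve}(j,\mathcal L)$ for $j<J$.** For $r=1,\dots,R$:

1. Go through all pairs $i$. For each $k<r$, test $V_k$ on $i$ at level $j$ a total of $R^2L$ times, and let $\hat f_{ik}$ be the fraction of failures. Give $i$ the weight $\hat W_i=\prod_{k<r}(1+\hat f_{ik})$.
2. Draw $2RnL$ pairs independently in proportion to these weights. This is done during Step 1 by reservoir sampling, so the weights are not stored.
3. Make a new level-$j$ record for each draw, giving a list $\mathcal L_r$. Set $V_r=\mathrm{Solve}(j+1,\mathcal L\cup\mathcal L_r)$ and discard $\mathcal L_r$.

Return the average of $V_1,\dots,V_R$.

The refinement outputs the pointwise minimum of all vectors produced by all sweeps. At each state it outputs the action that accompanied the minimum.

## 6 Limitations and discussion

**Dependence on the depth.** We do not obtain the optimal power of $l$ for an agent that must move through the environment. The leading term of Theorem 2 exceeds the lower bound by $\sqrt l$, and we do not know whether $l^2$ is necessary in Theorem 1. Theorem 3 attains the minimax rate, but needs a simulator and is not a real-time rule.

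**Unknown depth.** Run Section 5.1 with $\delta=1/8$ and guesses $l=1,2,4,\dots$, clearing the counters whenever the time bound expires. Once the guess is large enough, $k$ further attempts are needed with probability at most $8^{-k}$. The $k$-th of them is longer by a factor $O(4^k(k+1))$. The *expected* time is therefore $O(ndl^2\ln(2ndl))$, at the price of one global clock.

**Changing environments.** The proof of Theorem 1 uses only a function $U$ with values in $[0,l]$, zero at the goal, and one action per state such that $E[U(s')\mid\text{past}]\le U(s)-1$ whenever that action is taken. Subject to this, the transitions may depend on time, on hidden variables, or on an adversary.

**Precision and practice.** Theorem 1 counts bits. Theorems 2 and 3 count real registers, as do the results we compare them with. The constants are not optimized, and we report no experiments.

## 7 Conclusion

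Efficient exploration of a stochastic environment requires memory proportional to the number of states, but no table over the actions. One counter per state finds the goal, and two numbers per state give square-root regret. With a simulator, polylogarithmically many numbers per state give the minimax sample complexity at small errors.

## Appendix: The complexity of learning without a Q-table

We use two standard facts. A nonnegative supermartingale that starts at 1 ever reaches $y$ with probability at most $1/y$ (Ville's inequality). Also,

$$\exp(z-z^2)\le1+z\qquad\text{for }|z|\le\tfrac12. \tag{2}$$

### Complexity of the first trial

The first lemma makes the notion of a barrier precise.

**Lemma 1.** *Let $I$ be a half-open interval of length $L/\lambda$. Suppose that at step $t$ a register lies in $I$, within $1/\lambda$ of its lower end. Suppose also that, up to some stopping time, every change $Y$ made while it is in $I$ satisfies $E[\exp(\lambda Y)\mid\text{past}]\le1$. Then the probability that this stay in $I$ ends through the upper end, by that stopping time, is at most $\exp(1-L)$.*

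*Proof.* Let $S$ be the total change since step $t$. The process $\exp(\lambda S)$, stopped on leaving $I$ or at the stopping time, is a supermartingale. It would have to reach $\exp(L-1)$. □

We apply the lemma as follows. Suppose a register starts at or below the lower end of $I$ and rises by at most $1/\lambda$ per update. To get past $I$, it must make a stay of the kind described. Take a union bound over the step at which the first update of that stay occurs. Each step updates only one state, so the probability that *any* state passes its barrier within $T$ steps is at most $T\exp(1-L)$.

*Proof of Theorem 1.* Put $\lambda=1/(4l)$ and

$$W(s)=4l\ln\bigl(1+V^*(s)/l\bigr)\le2.78\,l.$$

Under the action $a^*(s)$ we have $E[V^*(s')]=V^*(s)-1$. Hence

$$E\exp\bigl(\lambda(W(s')-W(s))\bigr)=1-\frac1{l+V^*(s)}\le\exp(-2\lambda). \tag{3}$$

Let the barrier $I(s)$ consist of the counter values that have level $\lfloor W(s)\rfloor$ and action $a^*(s)$. Its length is $b=L/\lambda$.

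Until some counter passes its barrier, $h\le W$ at all states. Every increment is then at most $1+2.78\,l\le1/\lambda$. If $x(s)\in I(s)$, the action is $a^*(s)$ and the increment is at most $2+W(s')-W(s)$. By (3), Lemma 1 applies. With $T=32ndl^2L$, some barrier is passed within $T$ steps with probability at most

$$T\exp(1-L)\le100\,ndl^2\exp(-L/2)\le\delta.$$

Otherwise every counter stays below $(2.78\,l+1)bd\le16dl^2L$. The sum of the counters is then less than $T/2$.

Suppose that the first $T$ steps miss the goal. Let $h_t$ denote the levels before step $t$. The sum of the counters after $T$ steps is

$$\sum_{t=1}^T\bigl(1+h_t(s_{t+1})-h_t(s_t)\bigr).$$

We have $h_t(s_{t+1})=h_{t+1}(s_{t+1})$ unless step $t$ is a self-transition that changes the level. A self-transition adds exactly 1 to the counter. So such a step raises the level by 1, and two such steps cannot be consecutive. The sum therefore telescopes to at least $T-T/2$, a contradiction. □

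### Costs of reinforcement learning

Put $T_0=2Kl+ndl^2L^4$. Let $T$ be the smaller of $T_0$ and the time at which trial $K$ ends. Unlabelled sums run over steps $1,\dots,T$, and a superscript $+$ denotes a value after the update. Take $C$ large enough that

$$L\ge\ln(45\,lT_0)+3\qquad\text{and}\qquad(T_0+2)\exp(1-L)\le\delta.$$

Write $\kappa=p/l$, $X=\xi-\beta$, and $e(s)=V^*(s)-V(s)$. The definitions give

$$|\xi|\le3l,\quad\kappa|\xi|\le\tfrac38,\quad\kappa|X|\le1,\quad X^2\le4l\tau,\quad p\tau\le\beta\le4p\tau,\quad\alpha\le\frac{\kappa p}{dL}. \tag{4}$$

In particular, an update changes $V(s)$ by at most $p/(dL)$.

**Lemma 2.** *Except with probability $T_0\exp(1-L)$, we have $e(s)\ge2p$ before and after every update, where $p$ is the period used in that update.*

*Proof.* For a state $s$ in a given stage, the interval $[V^*(s)-4p,\,V^*(s)-2p]$ contains a complete slot of $a^*(s)$. Take this slot as the barrier. Its length is $p/d=L/\lambda$, where $\lambda=dL/p$.

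Stage 0 starts below its barrier, because $V^*(s)\ge1$. Each later stage starts below its barrier unless the previous barrier was passed, because $p$ halves.

Until a barrier is passed, $V\le V^*$ everywhere. Inside the barrier of $s$, this gives $E[\xi\mid\text{past}]\le e(s)\le4p$, and no clipping occurs. Since $\kappa X=\kappa\xi-(\kappa\xi)^2-4\kappa p$, inequality (2) yields

$$E[\exp(\kappa X)\mid\text{past}]\le(1+4\kappa p)\exp(-4\kappa p)\le1.$$

As $\lambda\alpha\le\kappa$, Jensen's inequality gives $E[\exp(\lambda\alpha X)\mid\text{past}]\le1$. Apply Lemma 1, stopping also at the end of the stage. □

Let $\xi^*=c+V^*(s')-V^*(s)$. Under every action, $E[\xi^*\mid\text{past}]\ge0$.

**Lemma 3.** *Let $\omega_t\in[0,1]$ be determined before the outcome of step $t$. Except with probability $2\exp(-L)$,*

$$\sum(\xi^*)^2=O(lT_0)\qquad\text{and}\qquad-\sum\omega\xi^*=O\bigl(\sqrt{lT_0L}\bigr).$$

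*Proof.* Suppose $Y_t$ has nonnegative conditional mean and $\lambda|Y_t|\le\frac12$. By (2) and Ville's inequality, except with probability $\exp(-L)$,

$$-\sum Y\le\lambda\sum Y^2+L/\lambda. \tag{5}$$

Write $u=V^*(s)$, $u'=V^*(s')$ and $S=\sum(\xi^*)^2$. We have

$$(u'-u)^2=u'^2-u^2+2u(c-\xi^*),$$

and $\sum(u'^2-u^2)\le l^2$ by telescoping within trials. Inequality (5) with $Y=u\xi^*$ and $\lambda=1/(8l^2)$ gives $-\sum u\xi^*\le S/8+8l^2L$. Thus

$$S\le8T+2\sum(u'-u)^2\le8T+2l^2+8lT+S/2+32l^2L.$$

This proves the first claim. For the second, use (5) with $Y=\omega\xi^*$ and $\lambda=\sqrt{L/(lT_0)}\le1/(6l)$. □

From now on assume the event of Lemma 2. Write $e=e(s)$ and $e'=e(s')$, both taken before the update. Define

$$B=\sum\beta,\qquad D=\sum\left[\frac el\Bigl(1+\frac{(u'-u)^2}l\Bigr)+\frac{(e'-e)^2}l\right],\qquad R_0=lL\sqrt{ndT_0}.$$

Note that $ndl^2L^4\le LR_0\le T_0$. From $\xi=c+(u'-u)-(e'-e)$ and $e\le l$ we get $\sum e\tau\le13\,lD$.

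Let $G$ be any function of a state and its utility with $0\le G\le e$ at the values that occur. We have $(G-G^+)Z=GZ-G^+Z^+ +G^+\tau$ and $e^+\le2e$. Telescoping at each state therefore gives

$$\sum\frac{G-G^+}\alpha\le\frac{nlZ_0+2\sum e\tau}H\le64\,ndl^2L+\frac D{10L}. \tag{6}$$

Clipping occurs only at 0, so also

$$\xi\le(V^+-V)/\alpha+\beta. \tag{7}$$

**Lemma 4.** *Except with probability $2\exp(-L)$, we have $D=O(LR_0)$ and $B=O(R_0)$.*

*Proof.* Put $M=45\,lT_0$ and define

$$y(u)=l+2u-\frac{u^2}{2l},\qquad F=e\ln\frac{Me}{y(u)}+\frac{e^2}l,\qquad g=\frac{\partial F}{\partial e}=\ln\frac{Me}{y(u)}+1+\frac{2e}l.$$

At the goal, $F=0$. On $[0,l]$ we have $l\le y\le2.5\,l$, and the derivative $\dot y$ lies in $[1,2]$. Since $Z\le2T_0Z_0$, ordinary states have $e\ge2p\ge1/(6T_0)$. Consequently

$$2\le g\le L,\qquad0\le F\le Le,\qquad\partial^2F/\partial e^2\le1/p.$$

*The change of $F$ under an update.* Taylor's formula gives

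$$g(V^+-V)\le F-F^+ +\frac{\alpha^2X^2}{2p}.$$

By (4), $\alpha X^2/(2p)\le2\beta$. Using (7), and then (6) with $G=F/L$, we obtain

$$\sum g\xi\le64\,ndl^2L^2+D/10+(L+2)B. \tag{8}$$

*The change of $F$ along a transition.* Let $F'$ be the value at $s'$ before the update. We have

$$e'-e=\xi^*-\xi,\qquad y(u')-y(u)=\dot y\,(\xi^*-c)-\frac{(u'-u)^2}{2l}.$$

The function $e\ln(Me/y)$ is jointly convex in $(e,y)$. Hence

$$F'-F\ge\Bigl(g-\frac{e\dot y}y\Bigr)\xi^*-g\xi+\frac ey\Bigl(\dot yc+\frac{(u'-u)^2}{2l}\Bigr)+\frac{(e'-e)^2}l. \tag{9}$$

The last two terms of (9) sum to at least $D/5$. The left side telescopes within trials, with an error of at most $L\cdot p/(dL)\le\beta$ at each self-transition. Its sum is therefore at most $Ll+B$.

The coefficient of $\xi^*$ lies in $[0,L]$. Apply Lemma 3 with $\omega$ equal to this coefficient divided by $L$, and with $\omega=0$ once a barrier has been passed. Combining this with (8) gives

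$$D/10\le Ll+(L+3)B+64\,ndl^2L^2+O\bigl(L\sqrt{lT_0L}\bigr),$$

so $D=O(LB+LR_0)$.

*The bonuses.* We have $4p\le\sqrt{Z_0/Z}$. Since $\tau\le Z$, we also have $\tau/\sqrt Z\le3(\sqrt{Z^+}-\sqrt Z)$. Telescoping at each state and applying Cauchy–Schwarz gives

$$B\le3\sqrt{nZ_0\textstyle\sum\tau}.$$

Since $\xi=\xi^*-(e'-e)$, Lemma 3 gives $\sum\tau=O(T_0+D)$. Thus $B=O\bigl(lL\sqrt{nd(T_0+D)}\bigr)$.

Substituting, $D=O\bigl(LR_0+lL^2\sqrt{ndD}\bigr)$. It follows that $D=O(LR_0+ndl^2L^4)=O(LR_0)$. In particular $D=O(T_0)$, and so $B=O(R_0)$. □

*Proof of Theorem 2.* Let $A\le Kl$ be the sum of $V^*$ over the start states of the trials begun by time $T$. Telescope $V(s')-V(s)$ within trials, using $0\le V\le V^*$. Each self-transition contributes an error of at most $\beta$. This gives $\sum c-A\le\sum\xi+B$. By (7), by (6) with $G=e$, and by Lemma 4,

$$\sum c-A\le64\,ndl^2L+\frac D{10L}+2B=O(R_0).$$

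Since $R_0\le T_0/L$, the right side is less than $T_0/2$ when $C$ is large. Then $T\le\sum c<T_0$, so all $K$ trials are completed. Finally, $R_0=O(l^{3/2}\sqrt{ndK}\,L+ndl^2L^3)$. □

### Complexity of learning from a simulator

Fix one refinement. Let $\sigma_i^2$ be the variance of $V^*$ under $P_i$. For $i=(s,a)$, define a *tolerance* and a *violation*:

$$w_i=\eta\bigl(1+\sigma_i/\sqrt l\bigr),\qquad v_i(V)=V(s)-Q_i(V).$$

Take $N$ independent samples in $[0,l]$ with mean $m$ and standard deviation $\sigma$. Except with probability $4\exp(-L)$,

$$|\hat m-m|\le\sigma\sqrt{2L/N}+\frac{lL}{3N},\qquad|\hat\sigma-\sigma|\le l\sqrt{2L/(N-1)}.$$

These are Bennett's inequality and Theorem 10 of Maurer and Pontil (2009).

The standard deviation of $V^0$ under $P_i$ is at most $\sigma_i+\Delta$. Also $N_j\ge C_1Ll/(\rho^j\eta)$, by the inequality of arithmetic and geometric means. So, except with probability $4\exp(-L)$, a level-$j$ record satisfies

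$$Q_i(V)\le q(V)\le Q_i(V)+\rho^jw_i\qquad\text{for all }V. \tag{10}$$

By Hoeffding's inequality, an evaluation at any $V$ between $V^*$ and $V^0$ lies in $[q(V),q(V)+\eta]$, except with probability $2\exp(-L)$.

We analyze an idealized run, in which a record or evaluation outside its interval is replaced by the exact value. The number of records and evaluations is polynomial in $n,d,l,L$, because $R^J\le(48l\rho)^2$. For large $C$, the real and idealized runs therefore agree, over all refinements, except with probability $\delta/2$.

**Lemma 5.** *Every sweep produces a safe $(V,\pi)$. Every call $\mathrm{Solve}(j,\mathcal L)$ returns a vector $V$ with $V^*\le V\le V^0$, and with $V(s)\le q(V)+2\eta$ for each record in $\mathcal L$, where $s$ is the record's state.*

*Proof.* A sweep lowers $V(s)$ only to a value that is at least $Q_i(V)$ for the newly chosen action. Since $Q_i$ is monotone, safety is preserved.

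Let $V^1,\dots,V^k$ be the vectors produced by the sweeps, where $k=\lceil48l\rceil$. Each record satisfies $V^t(s)\le q(V^{t-1})+\eta$. Since $q$ is affine and $0\le V^0-V^k\le\Delta$, the average $V$ satisfies

$$V(s)\le q(V)+\eta+\Delta/k\le q(V)+2\eta.$$

The claims about returned vectors are preserved by averaging, so they hold at all levels. □

**Lemma 6.** *Except with total probability $\delta/2$, every call $\mathrm{Solve}(j,\mathcal L)$ returns a vector $V$ with $v_i(V)\le8\rho^jw_i$ for all $nd$ pairs.*

*Proof.* We use downward induction on $j$. For $j=J$, Lemma 5 and $v_i(V^*)\le0$ give $v_i(V)\le\Delta\le\rho^Jw_i$.

Let $j<J$. Let $f_i(V)$ be the probability that a test of $V$ on $i$ fails. By (10),

$$v_i(V)>6\rho^jw_i\quad\Longrightarrow\quad f_i(V)=1. \tag{11}$$

The exact weight of $i$ in round $r$ is $W_{ir}=\prod_{k<r}(1+f_i(V_k))$. Each $\hat f_{ik}$ is within $1/R$ of $f_i(V_k)$, except with probability $2\exp(-2L)$. When all of them are, $|\ln(\hat W_i/W_{ir})|\le1$.

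Given the estimated weights, the records of $\mathcal L_r$ are independent with a common law $\mu$. Cover the box $V^0-\Delta\le V\le V^0$, to distance $\eta/2$ in the maximum norm, by at most $(48l+2)^n\le\exp(nL)$ grid vectors. Consider a grid vector $U$ with

$$\mu\{U(s)>q(U)+3\eta\}\ge1/R.$$

The list $\mathcal L_r$ contains no record of this set with probability at most $\exp(-2nL)$. So, except with probability $\exp(-L)$, it contains such a record for every such $U$.

Now take the grid vector $U$ nearest to $V_r$. By Lemma 5, every record in $\mathcal L_r$ has $U(s)\le q(U)+3\eta$. Therefore

$$\mu\{V_r(s)>q(V_r)+4\eta\}\le\mu\{U(s)>q(U)+3\eta\}<1/R.$$

A test of $V_r$ can fail only if its record has $V_r(s)>q(V_r)+4\eta$. Hence

$$\sum_iW_{ir}f_i(V_r)\le\frac{\exp(2)}R\sum_iW_{ir}.$$

After $R$ rounds, the total weight is thus at most $nd\exp(\exp(2))$. The weight of any single pair can double at most $\log_2(nd)+11\le L$ times.

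By (11), $v_i(V_r)\le6\rho^jw_i$ in all but $L$ rounds. In the remaining rounds, $v_i(V_r)\le8\rho^{j+1}w_i$ by induction. Since $v_i$ is affine and $R=4\rho L$, the average has violation at most

$$6\rho^jw_i+\frac LR\,8\rho^{j+1}w_i=8\rho^jw_i.$$

A union bound over all rounds, pairs and refinements completes the proof. □

*Proof of Theorem 3.* Since $P_iV^*\ge V^*(s)-1$, we have

$$\sigma_i^2\le P_i\bigl((V^*)^2\bigr)-V^*(s)^2+2l.$$

Sum this with discount along a trajectory $i_0,i_1,\dots$ of the optimal policy. This gives $E\sum_t\gamma^t\sigma_{i_t}^2\le3l^2$. By Cauchy–Schwarz, $E\sum_t\gamma^tw_{i_t}\le3l\eta$.

For the vector $V$ returned by $\mathrm{Solve}(0,\emptyset)$, Lemma 6 now gives

$$V(s)-V^*(s)=E\sum_t\gamma^tv_{i_t}(V)\le24\,l\eta=\Delta/2.$$

This $V$ is an average of vectors produced by sweeps, so the output of the refinement is at most $V$. The output is safe, because a pointwise minimum of safe vectors, with the corresponding actions, is safe. Hence each refinement halves $\Delta$, and the final policy is $\varepsilon$-optimal.

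There are $R^j=\rho^{2j}$ calls at level $j$. For $j<J$, each draws $\tilde O(ndN_j)$ samples outside its subcalls. Level $j$ therefore costs

$$\tilde O\bigl(nd(l/\eta^2+\rho^{2j}l^2)\bigr)=\tilde O\bigl(ndl^3/\Delta^2+ndl^4\bigr).$$

At level $J$ there are $\tilde O(l^2)$ calls. Each makes $O(l)$ sweeps over $\tilde O(n)$ records, at $\tilde O(l^2)$ samples per evaluation. This costs $\tilde O(nl^5)$. There are logarithmically many levels and refinements, and $\Delta>\varepsilon$ in each refinement, so the sample bound follows.

Each level of the recursion stores $R$ vectors and $2RnL$ records. The running minimum takes $O(n)$ further numbers. The total storage is $\tilde O(n)$. □

### Complexity of exploration with less memory

We allow the agent to see the current state and the time, and to use fresh random bits. Only $M$ bits pass from one step to the next.

*Proof of Theorem 4.* Use the chain of Section 2, with forward actions $z\in\{0,\dots,d-1\}^n$. To reach the goal, the agent must be in state 1 at some time $t\le T$, with some memory content $m$, and then execute $z$.

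Let $P_{t,m}(z)$ be the probability that the agent, started at time $t$ with memory $m$ and shown the states $1,\dots,n$, executes $z$. This function depends only on the agent, and $\sum_zP_{t,m}(z)=1$.

The probability of success in environment $z$ is at most $\sum_{t,m}P_{t,m}(z)$. Its average over $z$ is at most $T\,2^Md^{-n}$, so some $z$ satisfies the bound. □
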